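# The unstable zeros of stable spline estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stable spline estimator always returns a stable model. This paper asks whether it returns a minimum-phase model when the plant is minimum phase. We consider continuous-time rational plants that lie in the hypothesis space and have no imaginary zeros. They are identified from a noisy impulse or step test, as the sampling period vanishes and the record grows. As with the zeros created by sampling, the answer depends on the relative degree $r$. With hyperparameters tuned by marginal likelihood over a bounded range, the estimated number of right half-plane zeros is consistent if $r=1$ and tends to infinity in probability if $r\ge3$. In the latter case, every tuning from that range whose smoothing window shrinks yields a false unstable zero, with one possible exception (step input, $r=5$). Under heavy smoothing, such zeros are located by explicit polynomials that depend only on $r$ and on the type of test. For $r=2$ and a class of deterministic tunings, at most one false unstable zero appears, and its limiting probability is computed. For $r\le4$, under a stronger decay condition, the zeros due to bias also arise in the population version of the estimator with stationary inputs.

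*Key words:* linear system identification; kernel-based methods; regularization; stable spline kernel; non-minimum-phase zeros; relative degree

## 1 Introduction

We consider the right half-plane zeros of a transfer function identified by the method of Pillonetto and De Nicolao [12]. That method models the impulse response as a Gaussian process whose covariance, the stable spline kernel, makes the estimate BIBO stable. One of its motivations is robust control, where unstable zeros also matter: they limit the achievable bandwidth and rule out stable inversion. It is therefore natural to ask whether the unstable zeros of the estimate belong to the plant. The continuous-time example of [12] has relative degree one, which turns out to be the favorable case.

The existing asymptotic theory concerns the error of the impulse response [13] and the limits of the hyperparameters [7,10]. Kernels that encode a known relative degree are described in [4,5]. The work closest to our question is [15], which observes that a stable kernel-based predictor can yield an unstable simulation model and proposes algorithms to prevent this. To our knowledge, the zeros of the continuous-time estimate have not been analyzed.

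Convergence of the estimate does not settle the question, because a strictly proper transfer function vanishes at infinity. Nor does a wrong relative degree force unstable zeros. If $F$ is minimum phase with relative degree $r$, then $F(s)(1+hs)^{r-1}$ is minimum phase, has relative degree one, and tends to $F$ as $h\downarrow0$.

A similar question has a classical answer for sampled systems. Åström, Hagander and Sternby [3] showed that fast sampling with a zero-order hold creates zeros that approach the roots of universal polynomials. There are none for $r=1$, and some are unstable for $r\ge3$. For $r=2$, stability depends on the sum of the poles minus the sum of the zeros [6]. We show that stable spline regularization has the same three cases, with different polynomials. Measurement noise is a second source of unstable zeros. Our main result is that, for $r\ge3$ and apart from one case, the two sources leave no gap in which the regularization parameter could be placed.

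The analysis uses several known ideas. The boundary bias of smoothing splines was studied in [14], and their equivalent kernels in [9,16]. That Gaussian analytic functions of the kind met below have infinitely many zeros is classical [8,11]. Our localization argument is a weighted energy estimate in the style of [2]. The versions needed here are proved in full.

The paper is organized as follows. Section 2 formulates the problem, and Section 3 introduces the limit polynomials. Section 4 contains the results on impulse and step tests. Section 5 treats stationary inputs, and Section 6 gives examples. Conclusions follow, and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 Plant, experiment and estimator

Let $f$ be the impulse response of a real rational transfer function $F$ with relative degree $r\ge1$ and no zeros on the imaginary axis. Write

$$F(s)=b\,s^{-r}\left(1+S/s+O(s^{-2})\right),\qquad s\to\infty, \tag{1}$$

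so that $b\ne0$ and $S$ is the sum of the poles minus the sum of the zeros.

The input $u$ is a unit impulse ($k=0$) or a unit step ($k=1$), and we set $m=k+2$. With $q=u*f$, the measurements are

$$y_i=q(t_i)+v_i,\qquad t_i=i\Delta,\quad i=1,\dots,n, \tag{2}$$

where the $v_i$ are independent $\mathbf N(0,\sigma^2)$ variables and $\sigma>0$ is fixed. Limits are taken as

$$\Delta\to0,\qquad (\ln\Delta)^2\le T\doteq n\Delta\le 1/\Delta. \tag{3}$$

The stable spline kernel is

$$K(s,t)=\tfrac12e^{-\beta(s+t+\max(s,t))}-\tfrac16e^{-3\beta\max(s,t)}.$$

The hypothesis space $\mathcal G_\beta$ of [12] is the sum of its reproducing kernel Hilbert space $\mathcal H_K$ and the span of $e^{-\beta t}$. It consists of the functions $g(t)=\psi(e^{-\beta t})$ with $\psi$ in the Sobolev space $H^2(0,1)$ and $\psi(0)=0$. The subspace $\mathcal H_K$ is given by $\psi'(0)=0$, and the penalty is $\int_0^1(\psi'')^2$. In the original time variable, the estimator reads

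$$\hat f=\arg\min_{g\in\mathcal G_\beta}\ \sum_{i=1}^n\big(y_i-(u*g)(t_i)\big)^2+\frac{\gamma}{\beta^3}\int_0^\infty e^{3\beta t}(g''+\beta g')^2dt. \tag{4}$$

Here $\gamma=\sigma^2/\lambda^2$, where $\lambda^2$ is the scale factor of the prior. Near $t=0$, the estimator smooths over a window of width

$$h\doteq(\gamma\Delta/\beta^3)^{1/(2m)}. \tag{5}$$

Let $\hat F$ be the Laplace transform of $\hat f$. We write $N(G)$ for the number of zeros of $G$ in $\operatorname{Re}s\ge0$, counted with multiplicity. The object of our study is the excess

$$\hat N\doteq N(\hat F)-N(F).$$

### 2.2 Tuning the hyperparameters

Fix $0<\beta_1\le\beta_2$ and $\gamma_1>0$. We assume throughout that all poles of $F$ have real part less than $-3\beta_2/2$. Then $f\in\mathcal G_\beta$ for all $\beta\in[\beta_1,\beta_2]$, so there is no undermodeling.

**Definition 1** *A tuning rule is a measurable choice of $(\beta,\gamma)\in[\beta_1,\beta_2]\times[\gamma_1,\infty)$. It may depend on the data and on the true plant. It is admissible if $h\to0$ in probability.*

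Every admissible rule gives a consistent estimate of the frequency response; see (15). Constant hyperparameters are admissible.

Let $\mathbf K$ be the covariance matrix of the noiseless output samples induced by $K$, let $\mathbf M=I+\mathbf K/\gamma$, and let $\mathbf a$ contain the samples of $u*e^{-\beta t}$. The marginal likelihood rule of [12, eq. (18)] minimizes

$$(n-1)\ln\tilde\sigma^2+\ln\det\mathbf M+\ln(\mathbf a^T\mathbf M^{-1}\mathbf a)+R/\tilde\sigma^2, \tag{6}$$

where $R$ is the minimum value in (4). We minimize over all noise variances $\tilde\sigma^2>0$ and over the range of $(\beta,\gamma)$ in Definition 1.

**Proposition 2** *The marginal likelihood rule is admissible and satisfies $h=O_P(\Delta^{1/(2m+1)})$.*

This is the order found in [17] for the likelihood tuning of ordinary smoothing splines.

## 3 Limit polynomials

Let $B_m$ be the Butterworth polynomial of degree $m$, i.e. the monic polynomial with roots in the open left half-plane such that

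$$B_m(z)B_m(-z)=1+(-1)^mz^{2m}.$$

After magnifying time near the origin, the optimality condition of (4) will be shown to converge to

$$B_m(\rho z)B_m(-\rho z)X(z)=Y(z)+\mu+\rho^{2m}(-z)^m(c_0z+c_1), \tag{7}$$

with $\mu=0$ if $k=0$. Here $Y$ and $X$ are the Laplace transforms of the magnified data and of the fitted output, and $\rho$ is the magnified window width.

Let $Y$ be analytic in $\operatorname{Re}z>0$ and real on the real axis, and let $\rho>0$. Then exactly one choice of the real constants makes $X$ analytic in $\operatorname{Re}z>0$. To see this, rescale so that $\rho=1$. For $k=0$, the right side must vanish at $e^{\pm j\pi/4}$, which fixes $c_0$ and $c_1$. For $k=1$, vanishing at $e^{\pm j\pi/3}$ fixes $c_0$ and $\mu+c_1$, and vanishing at $1$ fixes $\mu-c_1$. In particular, for $\rho=1$,

$$c_0=\sqrt2\,\operatorname{Re}Y(e^{j\pi/4})\quad(k=0),\qquad c_0=-\tfrac{2}{\sqrt3}\operatorname{Im}Y(e^{j\pi/3})\quad(k=1). \tag{8}$$

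**Definition 3** *Let $r\ge3$ and $d=r+k$. Let $X$ be the analytic solution of (7) with $\rho=1$ and $Y=z^{-d}$. The limit polynomial is $P_{k,r}=z^dB_mX$, so that*

$$P_{k,r}(z)B_m(-z)=1+z^d\big(\mu+(-z)^m(c_0z+c_1)\big). \tag{9}$$

| Input | $r$ | $P_{k,r}(z)$ | Positive root |
|---|---|---|---|
| impulse | 3 | $1+\sqrt2z+z^2-z^4$ | 1.53 |
| impulse | 4 | $1+\sqrt2z+z^2-z^4-\sqrt2z^5$ | 1.10 |
| step | 3 | $1+2z+2z^2+z^3-\frac12z^4-z^5$ | 1.59 |
| step | 4 | $1+2z+2z^2+z^3-z^5-z^6$ | 1.32 |

Table 1. The first limit polynomials, with roots rounded to two decimals.

**Proposition 4** *For $k\in\{0,1\}$ and $r\ge3$, the polynomial $P_{k,r}$ has a root in the open right half-plane, except that $P_{1,5}=B_3$.*

## 4 Zeros of the stable spline estimate

All results of this section hold under the assumptions of Section 2.

### 4.1 Relative degree one and two

**Proposition 5** *Let $r=1$. For every admissible rule, $\Pr(\hat N=0)\to1$.*

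For $r=2$ the plant satisfies $f(0)=0$, and the outcome depends on the sign of the small number $\hat f(0)$. Let $\Phi$ be the standard normal distribution function, and set $\varsigma_0^2=3\sqrt2/4$ and $\varsigma_1^2=1/2$.

**Proposition 6** *Let $r=2$. Fix $\beta\in[\beta_1,\beta_2]$, and let $\gamma$ be deterministic, with $\gamma/\ln(1/\Delta)\to\infty$ and $h\to0$. Suppose that*

$$h^{m+1/2}/(\sigma\sqrt\Delta)\to\kappa\in[0,\infty],$$

*and that $\beta+S\ne0$ if $\kappa=\infty$. Then $\Pr(\hat N\in\{0,1\})\to1$ and*

$$\Pr(\hat N=1)\to\Phi\big(\kappa\,|b|\,(\beta+S)/\varsigma_k\big).$$

*If $\kappa=\infty$ and $\beta+S>0$, the additional zero is real and equals $(1+o_P(1))/((\beta+S)h^2)$.*

When noise dominates the error at the origin ($\kappa=0$), a false unstable zero appears half of the time. When bias dominates ($\kappa=\infty$), its presence is decided by the sign of $\beta+S$.

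### 4.2 Relative degree three or more

Let $d=r+k$ and define

$$\ell_0\doteq(\sigma^2\Delta)^{1/(2d-1)}.$$

This is the order of the time that the accumulated response takes to emerge from the accumulated noise.

**Proposition 7** *Let $r\ge3$, and consider any admissible rule.*

*(a) If $h=O_P(\ell_0)$, then $\hat N\to\infty$ in probability. The same holds for the number of unstable zeros of $\hat F$ with $1/2\le\ell_0|s|\le2$. This applies to constant hyperparameters and to the marginal likelihood rule.*

*(b) If $h/\ell_0\to\infty$ in probability, then*

$$h^{-r}\hat F(z/h)\to\frac{b\,P_{k,r}(z)}{z^rB_m(z)}$$

*in probability, uniformly on compact subsets of $\operatorname{Re}z>0$. For each root $\zeta$ of $P_{k,r}$ with $\operatorname{Re}\zeta>0$, the estimate has a zero at $(\zeta+o_P(1))/h$.*

*(c) If $(k,r)\ne(1,5)$, then $\Pr(\hat N\ge1)\to1$, with no further condition on the rule.*

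**Remark 8** *Part (c) includes admissible rules that know the plant and search for hyperparameters giving a minimum-phase estimate. The case $(k,r)=(1,5)$ is covered by part (a), and so is not an exception for marginal likelihood tuning. Under heavier smoothing its zeros depend on higher-order terms, which we do not determine.*

## 5 Stationary inputs

Zeros due to bias are not peculiar to transient tests. Let the input have an even, continuous and strictly positive spectral density $\Psi$, with $\omega^{2k}\Psi(\omega)\to1$ as $|\omega|\to\infty$. In this section $k\ge0$ is any integer, and $m=k+2$. Up to scaling, this includes every proper rational spectrum with no zeros or poles on the frequency axis.

Replacing the sum of squares in (4) by the mean square output error gives the population estimate

$$f_h=\arg\min_{g\in\mathcal G_\beta}\ \frac1{2\pi}\int_{\mathbf R}|F(j\omega)-G(j\omega)|^2\Psi(\omega)\,d\omega+h^{2m}\int_0^\infty e^{3\beta t}(g''+\beta g')^2dt, \tag{10}$$

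where $G$ is the transform of $g$. Let $F_h$ be the transform of $f_h$.

**Proposition 9** *Fix $\beta>0$, and assume that all poles of $F$ have real part less than $-3\beta$. For all sufficiently small $h$:*

*(a) if $r=1$, then $N(F_h)=N(F)$;*

*(b) if $r=2$, then $N(F_h)=N(F)$ when $\beta+S<0$, and $N(F_h)=N(F)+1$ when $\beta+S>0$;*

*(c) if $r\in\{3,4\}$, then $b\,f_h(0)<0$, and $F_h$ has a positive real zero that tends to infinity as $h\to0$.*

*For $r=3$, moreover,*

$$f_h(0)=-\Big(2\sin\frac{\pi}{2m}\,\sin\frac{3\pi}{2m}+o(1)\Big)\,b\,h^2.$$

Thus, for relative degree three or four, the step response of this model starts in the wrong direction for every such input spectrum.

## 6 Examples

The following examples are evaluations of the asymptotic results. All three plants are minimum phase and are identified from a step test.

The plant $(5s+15)/(s^2+21s+20)$ of [12, Section 6.4] has relative degree one. If $\beta_2<2/3$, its estimate under any admissible rule is minimum phase with probability tending to one.

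Next, take $\beta=1$ and

$$F(s)=\frac{s+a}{(s+2)(s+3)(s+4)},\qquad a>0,$$

so that $\beta+S=a-8$. Consider Proposition 6 with $\kappa=\infty$. With probability tending to one, the estimate is minimum phase if $a<8$, and has an unstable zero asymptotic to $1/((a-8)h^2)$ if $a>8$. Moving a stable zero of the plant further to the left therefore creates an unstable zero in the model.

Finally, take $F(s)=(s+2)^{-3}$ and $\beta_2<4/3$. Marginal likelihood tuning produces a diverging number of unstable zeros with modulus of order $(\sigma^2\Delta)^{-1/7}$. Raising this frequency by one decade requires sampling $10^7$ times faster. Admissible rules with $h/\ell_0\to\infty$ produce a zero near $1.59/h$, which is at a lower frequency still.

## 7 Conclusions

For densely sampled impulse and step tests, the stable spline estimator tuned by marginal likelihood counts unstable zeros correctly when the relative degree is one. When the relative degree is three or more, it produces a diverging number of false ones, although the plant lies in the hypothesis space and its frequency response is estimated consistently. With one possible exception, no admissible retuning removes them all. Unstable zeros of the estimate at frequencies of order $1/\max(h,\ell_0)$ are therefore not, by themselves, evidence that the plant is non-minimum phase.

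Three cases remain open: data-dependent tuning for $r=2$, heavy smoothing for a step input with $r=5$, and stationary inputs with finite records or with $r\ge5$.

## Appendix

### Notation and basic estimates

Except in the proof of Proposition 9, $k\in\{0,1\}$. The letters $C$ and $c$ denote positive constants independent of $\Delta$, $h$ and $\beta$. We take $h$ below a small constant and $\Delta\le Ch^{2m}$; the latter follows from $\gamma\ge\gamma_1$.

Let $\mathcal X_\beta$ be the space of outputs $x=u*g$ with $g\in\mathcal G_\beta$, so that $g=x^{(k)}$. It contains all $H^m(0,\infty)$ functions of bounded support, subject to $x(0)=0$ if $k=1$. Put $Ax=x^{(m)}+\beta x^{(m-1)}$ and

$$\langle x,\chi\rangle_\Delta=\Delta\sum_{i=1}^nx(t_i)\chi(t_i),\qquad\langle x,\chi\rangle_\beta=\int_0^\infty e^{3\beta t}Ax\,A\chi\,dt,$$

$$\mathcal E(x,\chi)=\langle x,\chi\rangle_\Delta+h^{2m}\langle x,\chi\rangle_\beta.$$

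Write $|x|_\beta$ and $\|x\|_{\mathcal E}$ for the seminorm and the norm given by the last two forms. Let $\hat q=u*\hat f$ and $e=\hat q-q$. Optimality in (4) gives

$$\mathcal E(\hat q,\chi)=\langle y,\chi\rangle_\Delta\quad(\chi\in\mathcal X_\beta),\qquad\|e\|_{\mathcal E}^2=\langle v,e\rangle_\Delta-h^{2m}\langle q,e\rangle_\beta. \tag{11}$$

In $L^2(0,T)$, the Sobolev interpolation inequality [1] bounds $\sum_{i\le m}h^{2i}\|x^{(i)}\|^2$ by $C(\|x\|^2+h^{2m}\|x^{(m)}\|^2)$. Also,

$$\big|\langle x,x\rangle_\Delta-\|x\|^2\big|\le2\Delta\|x\|\|x'\|,\qquad\|x^{(m)}\|\le|x|_\beta+\beta\|x^{(m-1)}\|.$$

Since $h$ and $\Delta/h$ are small, the extra terms can be absorbed, and

$$\sum_{i=0}^mh^{2i}\int_0^T(x^{(i)})^2dt\le C\|x\|_{\mathcal E}^2. \tag{12}$$

The function $e^{\beta t}g'$ has derivative $e^{\beta t}Ax$, so its total variation is at most $\beta^{-1/2}|x|_\beta$. Together with (12) on $[0,1]$ and $g(\infty)=0$, this gives

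$$|g(t)|+|g'(t)|\le Ch^{-m}e^{-\beta t}\|x\|_{\mathcal E},\qquad t\ge0. \tag{13}$$

Finally, define the following nonincreasing function of $h$:

$$\nu(h)=\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{0\ne x\in\mathcal X_\beta}\frac{|\langle v,x\rangle_\Delta|}{\|x\|_{\mathcal E}}.$$

**Lemma 10** *We have $\ln\det\mathbf M\le C/h+C\ln(1/\Delta)$ and $\mathbf E\,\nu(h)^2\le C\Delta/h$.*

*Proof.* The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Delta\mathbf K$ are the squared singular values of the map $g\mapsto(\sqrt\Delta\,x(t_i))_i$ on $\mathcal H_K$. On the unit ball of $\mathcal H_K$ we have $|g|+|g'|\le Ce^{-\beta t}$ and $\int e^{\beta t}(g'')^2\le C$. In particular, $\lambda_1\le CT$.

Given an integer $p\ge1$, partition the half-line into

$$I_i=\{t:\ i/p<e^{-\beta t/(2m)}\le(i+1)/p\},\qquad0\le i<p.$$

For $i\ge1$ and $t\in I_i$, the length of $I_i$ satisfies $|I_i|\le Ce^{\beta t/(2m)}/p$. On such an interval, replace $x$ by its Taylor polynomial of degree $m-1$ at one of the sampling instants. The sampled error vanishes if $I_i$ contains at most one instant. Otherwise, its square is at most

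$$2|I_i|^{2m}\int_{I_i}(g'')^2\le Cp^{-2m}\int_{I_i}e^{\beta t}(g'')^2.$$

On $I_0$, replace $x$ by $x(\infty)$, with squared error at most $Cp^{-4m}$. This approximation has rank at most $mp$, so $\lambda_{mp+1}\le Cp^{-2m}$. Summing $\ln(1+\lambda_i/(\beta^3h^{2m}))$ proves the first claim.

Let $\mathbf H$ be the matrix mapping $y$ to the fitted samples. It is the sum of $I-\mathbf M^{-1}$ and a matrix of rank one with trace $\mathbf a^T\mathbf M^{-2}\mathbf a/\mathbf a^T\mathbf M^{-1}\mathbf a\le1$. The eigenvalue bound therefore gives $\operatorname{tr}\mathbf H\le C/h$. For fixed $\beta$, the square of the inner supremum in $\nu(h)$ equals $\Delta v^T\mathbf Hv$, whose mean is at most $C\Delta/h$.

Apply this with $\beta_0=\beta_1/2$. By (13), for $\beta\in[\beta_1,\beta_2]$ we have $\mathcal X_\beta\subset\mathcal X_{\beta_0}$ and $h^m|x|_{\beta_0}\le C\|x\|_{\mathcal E}$, where the last norm is taken at $\beta$. Hence $\nu(h)$ is at most $C$ times the inner supremum at $\beta_0$. ∎

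From (11),

$$\|e\|_{\mathcal E}\le\nu(h)+Ch^m. \tag{14}$$

Let $\mathcal A$ be the event that $\nu(h)\le h^{m-3/4}$ for all $h$ in the range considered. By monotonicity it suffices to check dyadic $h\ge c\Delta^{1/(2m)}$. Markov's inequality bounds the probability of failure by

$$C\Delta\sum_{h\ \mathrm{dyadic}}h^{1/2-2m}\le C\Delta^{1/(4m)},$$

so $\Pr(\mathcal A)\to1$.

On $\mathcal A$, use (12) up to time $\beta^{-1}\ln(1/h)\le T$ and (13) afterwards. This gives

$$\|\hat f-f\|_1+\|\hat f'-f'\|_1\le Ch^{1/4}\sqrt{\ln(1/h)}.$$

Consequently, on $\mathcal A$ and for all tunings simultaneously,

$$\sup_{\operatorname{Re}s\ge0}(1+|s|)\,|\hat F(s)-F(s)|\le Ch^{1/5}. \tag{15}$$

### Proof of Proposition 2

Minimizing (6) over $\tilde\sigma$ leaves, up to a constant,

$$J=(n-1)\ln R+\ln\det\mathbf M+\ln(\mathbf a^T\mathbf M^{-1}\mathbf a).$$

For fixed $\beta$, both $R$ and the last term are nondecreasing in $h$, and $\det\mathbf M\ge1$.

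Put $h_*=\Delta^{1/(2m+1)}$, which is in the allowed range for small $\Delta$, and $V=\sum v_i^2$. Taking $g=f$ in (4) gives $R(h_*)\le V+C/h_*$.

Now let $h=Lh_*$, with $L$ large and fixed. By Lemma 10, with probability at least $1-C/L$,

$$\nu(h)\le\nu(h_*)\le L^{1/2}h_*^m.$$

On this event $\|e\|_{\mathcal E}\le Ch^m$, so (12) shows that $e\to0$ weakly in $H^m(0,1)$. The assumption on the poles implies that $Aq\not\equiv0$ on $(0,1)$ for every $\beta\in[\beta_1,\beta_2]$. By weak lower semicontinuity and compactness of this interval, $|\hat q|_\beta^2\ge c$ for small $\Delta$, with $c$ independent of $\beta$ and $L$. Therefore

$$R(h)\ge V+\Delta^{-1}\big(ch^{2m}-2\nu(h)\|e\|_{\mathcal E}\big)\ge V+(cL^{2m}-CL^{m+1/2})/h_*.$$

We have $V/n\to\sigma^2$ in probability and $nh_*\to\infty$. Also, $\ln\det\mathbf M\le C/h_*$ at $h_*$. For large $L$ it follows that, with probability at least $1-C/L-o(1)$,

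$$J(\beta,h')-J(\beta,h_*)\ge(cL^{2m}-C)/h_*>0$$

for all $\beta$ and all $h'\ge Lh_*$. On this event the minimum is attained, and every minimizer has $h<Lh_*$. ∎

### Proof of Proposition 4

The polynomials in Table 1 are verified by substitution in (9). For $r=3$ they equal one at the origin and have a negative leading coefficient, so they have a positive root.

Let $r\ge4$. Then $d\ge m+2$ and $2m\ge m+2$, so (9) gives $P_{k,r}=B_m+O(z^{m+2})$ at the origin. The coefficients of $1$ and $z$ are therefore positive, and that of $z^{m+1}$ vanishes.

Suppose that $P_{k,r}$ has no root in the open right half-plane. Then it equals $H(z)\prod_i(1+z^2/\omega_i^2)$, where the $\omega_i$ are real, $H(0)=1$, and all roots of $H$ lie in the open left half-plane. Since the coefficient of $z$ is nonzero, $\deg H\ge1$. Every coefficient of such a product, up to its degree, is positive. Hence $P_{k,r}=B_m$, and (9) becomes

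$$z^d\big(\mu+(-z)^m(c_0z+c_1)\big)=(-1)^mz^{2m}.$$

Since $d>m$, this requires $\mu\ne0$ and $d=2m$, i.e. $k=1$ and $r=5$. In that case $\mu=-1$, $c_0=c_1=0$ is indeed the solution. ∎

### Proof of Proposition 5

For $r=1$, we have $(1+|s|)|F(s)|\ge c$ on the imaginary axis and for all large $|s|$. The claim follows from (15) and Rouché's theorem on arbitrarily large half-discs. ∎

### The estimator near the origin

The next lemma is deterministic, which is what allows arbitrary data-dependent tuning.

**Lemma 11** *Fix an integer $d\ge1$. Consider a sequence of values of $(\Delta,\beta,h,\ell)$ with $\ell\to0$, $\ell^C\le h\le\ell$ and $h/\ell\to\rho\in[0,1]$. Along it, let $x\in\mathcal X_\beta$ and $Z$ satisfy the following conditions.*

*(i) $\mathcal E(x,\chi)=-\int Z\chi'$ for every $\chi\in\mathcal X_\beta$ supported in $[0,1]$.*

*(ii) $\|x\|_{H^m(0,1)}+\sup|x|\le h^{-C}$.*

*(iii) The function $\tilde Z(t)=\ell^{-d}Z(\ell t)$ is bounded by $C(1+t)^C$ on $[0,1/\ell]$. It converges locally uniformly to a continuous function $\mathcal Z$ with $\mathcal Z(0)=0$.*

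*Put $\tilde x(t)=\ell^{1-d}x(\ell t)$ and $Y(z)=z\int_0^\infty e^{-zt}\mathcal Z(t)\,dt$. Then the Laplace transform $\tilde X$ of $\tilde x$ converges locally uniformly in $\operatorname{Re}z>0$. If $\rho=0$, the limit is $Y$. If $\rho>0$, it is the analytic solution $X$ of (7), and $\tilde x^{(k)}(0)\to c_0$.*

*Proof.* Call a quantity negligible, and denote it by $\varepsilon$, if it is smaller than every power of $h$. Since $h\ge\ell^C$, the quantity $e^{-c/\ell}$ is negligible.

*Step 1: a weighted estimate.* Fix a small $\eta>0$, and let $w(t)=(1-t)_+^M$ with $M=\eta/\ell$ or $M=\eta/h$. Put

$$D^2=\sum_{i=0}^mh^{2i}\|wx^{(i)}\|_2^2.$$

For $1\le i\le m$, both $h^i|w^{(i)}|$ and $h^i|(w^2)^{(i)}|/w$ are at most $C\eta w$ on $[0,1/2]$ and negligible on $[1/2,1)$. By Leibniz's rule and (ii), each of $h^i(wx)^{(i)}$ and $h^i(w^2x)^{(i)}/w$ differs from $h^iwx^{(i)}$ by at most $C\eta D+\varepsilon$ in $L^2(0,1)$.

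Apply (12) to $wx$, and note that $\langle wx,wx\rangle_\Delta=\langle x,w^2x\rangle_\Delta$. This yields

$$D^2\le C\mathcal E(x,w^2x)+C\eta D^2+\varepsilon.$$

By (i), $|\mathcal E(x,w^2x)|\le Ch^{-1}\|wZ\|_2D+\varepsilon$. Hence, for small $\eta$,

$$D\le Ch^{-1}\|wZ\|_2+\varepsilon. \tag{16}$$

Put $\tau=h/\ell$. We have $w\le e^{-Mt}$ everywhere and $w\ge e^{-2Mt}$ on $[0,1/2]$. Taking $M=\eta/\ell$, rescaling, and using (ii) and (iii), we obtain for every $\eta>0$

$$\|e^{-\eta t}\tilde x^{(i)}\|_{L^2(0,1/\ell)}\le C_\eta\,\tau^{-i-1},\qquad0\le i\le m. \tag{17}$$

*Step 2: exponential test functions.* Fix a smooth cut-off $\theta$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Put $\chi_z(t)=\theta(t)e^{-zt/\ell}$ and, extending $\mathcal E$ bilinearly by the same formula,

$$\Lambda=\ell^{-d}\Big(\mathcal E(x,\chi_z)+\int Z\chi_z'\Big).$$

If $k=0$, then $\Lambda=0$ by (i). If $k=1$, then $\Lambda$ does not depend on $z$, because $\chi_z-\chi_{z'}$ vanishes at the origin.

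Let $z$ range over a compact subset of $\operatorname{Re}z>0$. All contributions from $t\ge1/2$ are negligible. After rescaling, the sampled part of $\mathcal E$ is a Riemann sum for $\tilde X(z)$ with step $\Delta/\ell$. By (17), its error is

$$O(\Delta\ell^{-1}\tau^{-2})=O(\Delta/h^2)=o(1).$$

The penalty part is, up to negligible terms,

$$\tau^{2m}(-z)^{m-1}(\beta\ell-z)\int_0^{1/\ell}e^{(3\beta\ell-z)t}\big(\tilde x^{(m)}+\beta\ell\,\tilde x^{(m-1)}\big)dt.$$

By (17), replacing $\beta\ell$ by zero in this expression costs $O(\ell\tau^{m-1})$. Therefore

$$\tilde X(z)+\tau^{2m}(-z)^m\int_0^{1/\ell}e^{-zt}\tilde x^{(m)}dt=Y(z)+\Lambda+o(1). \tag{18}$$

*Step 3: the case $\rho>0$.* By (17), $\tilde X$ is locally bounded, and $\tilde x^{(k)}(0)$ and $\tilde x^{(k+1)}(0)$ are bounded. By (18), so is $\Lambda$. The integral in (18) equals

$$z^m\tilde X(z)-\tilde x^{(k)}(0)z-\tilde x^{(k+1)}(0)+\varepsilon.$$

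Thus every subsequential limit is analytic and satisfies (7). The uniqueness shown in Section 3 gives convergence of the whole sequence.

*Step 4: the case $\rho=0$.* The second term in (18) is $O(\tau^{m-1})=o(1)$. To bound $\Lambda$, evaluate it at $z=1/\tau$, where $\chi_z=\theta e^{-t/h}$. Take $M=\eta/h$ with $\eta\le1/4$, so that $e^{-t/h}/w$ has norm at most $\sqrt h$ in $L^2(0,1/2)$. The Cauchy–Schwarz inequality and (16) give

$$|\Lambda|\le C\ell^{-d}\big(\sqrt h\,D+h^{-1/2}\|wZ\|_2\big)+\varepsilon\le C\|e^{-\eta t}\tilde Z(\tau t)\|_{L^2(0,1/h)}+\varepsilon.$$

This tends to zero by dominated convergence, since $\mathcal Z(0)=0$. ∎

### Proof of Proposition 6

*Step 1: the law of $\hat f(0)$.* Choose a fixed $q_1\in\mathcal X_\beta$ with $q_1^{(k)}=b(1-e^{-\beta t})/\beta$ on $[0,1]$. Then $Aq_1=0$ there, and by (1)

$$q(t)-q_1(t)=b(\beta+S)\,t^m/m!+O(t^{m+1}).$$

Apply Lemma 11 with $\ell=h$ and $d=m+1$ to $x=\mathbf E\hat q-q_1$, with $Z(t)=\Delta\sum_{t_i\le t}(q-q_1)(t_i)$. Condition (ii) follows from (12)–(14) with $v=0$. Here $Y=b(\beta+S)z^{-m-1}$, and for both inputs (8) gives

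$$\mathbf E\hat f(0)=-\big(b(\beta+S)+o(1)\big)h^2.$$

For the random part, realize the noise as $\Delta(v_1+\dots+v_i)=\sigma\sqrt{\Delta h}\,W(t_i/h)$, with $W$ a standard Wiener process. Apply the lemma with the same $\ell$ and $d$ to

$$x=h^{m+1/2}(\hat q-\mathbf E\hat q)/(\sigma\sqrt\Delta).$$

By Lemma 10, condition (ii) holds with probability tending to one. Now $Y(z)=\int_0^\infty e^{-zt}dW(t)$. By (8), $c_0$ is the Wiener integral of

$$\sqrt2\,e^{-t/\sqrt2}\cos(t/\sqrt2)\quad(k=0),\qquad\tfrac2{\sqrt3}\,e^{-t/2}\sin(\sqrt3\,t/2)\quad(k=1),$$

and has variance $\varsigma_k^2$. Hence the Gaussian variable $\hat f(0)$ has standard deviation $(\varsigma_k+o(1))\,\sigma\sqrt\Delta\,h^{-k-1/2}$.

Put $a=\hat f(0)/b$. Then $a\to0$ in probability, $\Pr(|a|\ge\Delta)\to1$, and

$$\Pr(a<0)\to\Phi\big(\kappa|b|(\beta+S)/\varsigma_k\big).$$

*Step 2: a uniform expansion.* Let $I(s)=\int_0^\infty e^{-st}Ae\,dt$. Integration by parts gives

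$$s(s+\beta)\big(\hat F(s)-F(s)\big)=b\,a\,s+I(s)-I(0). \tag{19}$$

The mean error $\bar e=\mathbf Ee$ satisfies $|\bar e|_\beta^2\le-\langle q,\bar e\rangle_\beta$, by (11) with $v=0$. Thus $A\bar e$ is bounded in $L^2(e^{3\beta t}dt)$. It tends weakly to zero, because $\bar e\to0$ locally in $L^2$. The same inequality then gives $|\bar e|_\beta\to0$. Hence $\mathbf EI\to0$ uniformly in $\operatorname{Re}s\ge0$.

For $\operatorname{Re}s\ge-\beta$, the functional $x\mapsto\int e^{-st}Ax$ has norm at most $Ch^{-m}$ with respect to $\|\cdot\|_{\mathcal E}$. Using its representer as the test function in (11), we see that $I(s)-\mathbf EI(s)$ is Gaussian with variance at most $C\Delta h^{-2m}\le C/\gamma$.

For small $c$, the subharmonic function $\exp(c\gamma|I-\mathbf EI|^2)$ therefore has mean at most two. Its integral against $(1+|s|)^{-3}$ over $\operatorname{Re}s\ge-\beta$ is thus $O_P(1)$. The sub-mean value inequality on discs of radius $\beta$ gives

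$$c\gamma\,|I(s)-\mathbf EI(s)|^2\le O_P(1)+3\ln(1+|s|),\qquad\operatorname{Re}s\ge0.$$

If $|a|\ge\Delta$, then $\ln(1+|s|)\le\ln(1/\Delta)+\ln(1+|as|)$. Since $\gamma/\ln(1/\Delta)\to\infty$,

$$\sup_{\operatorname{Re}s\ge0}\frac{|I(s)|}{1+|as|}\to0\quad\text{in probability}. \tag{20}$$

*Step 3: counting.* We have $s(s+\beta)F(s)=b+O(1/s)$. By (19) and (20),

$$\hat F(s)/F(s)=1+as+o_P(1)\,(1+|as|),$$

uniformly in the closed right half-plane outside a fixed disc. By (15), the same holds on the rest of the imaginary axis.

On that axis, and for $|s|\ge3/|a|$, we have $|1+as|\ge(1+|as|)/2$. Rouché's theorem shows that, with probability tending to one, $\hat F$ has as many unstable zeros as $F(s)(1+as)$. So $\hat N=1$ if $a<0$, and $\hat N=0$ if $a>0$. When $a<0$, a sign change on the real axis places the additional zero at $-(1+o_P(1))/a$. Step 1 completes the proof. ∎

### Proof of Proposition 7

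Let $W$ be a standard Wiener process, and put $\mathcal W(z)=\int_0^\infty e^{-zt}dW(t)$.

**Lemma 12** *Almost surely, the following holds for every function $G$ that is analytic in $\operatorname{Re}z>0$ and bounded near $z=j$. The sum $\mathcal W+G$ is not identically zero, and it has a sequence of zeros in $\operatorname{Re}z>0$ tending to $j$.*

*Proof.* Put $U_p(\zeta)=2^{-p}\mathcal W(j+4^{-p}\zeta)$. Then

$$\mathbf E\,U_p(\zeta)\overline{U_p(\zeta')}=\frac1{\zeta+\bar\zeta'},\qquad\mathbf E\,U_p(\zeta)U_p(\zeta')\to0.$$

These Gaussian analytic functions have locally bounded variances. They therefore converge in law, locally uniformly, to

$$U(\zeta)=\sum_{i\ge0}\xi_i\,\frac{\sqrt2\,(\zeta-1)^i}{(\zeta+1)^{i+1}},$$

where the $\xi_i$ are independent standard complex Gaussian variables.

Define $\delta(U)=\min_{|\zeta-1|=1/2}|U(\zeta)|-|U(1)|$. This is positive when the term $i=1$ dominates, so $\Pr(\delta(U)>c)>0$ for some $c>0$. By the portmanteau theorem and Fatou's lemma, the event $\{\limsup_p\delta(U_p)>0\}$ has positive probability.

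Adding to $\mathcal W$ a function bounded near $j$ changes $\delta(U_p)$ by $O(2^{-p})$. In particular, the event does not depend on the increments of $W$ over any bounded interval. By Kolmogorov's zero–one law, it has probability one.

For the same reason, on this event the inequality $\limsup_p\delta(U_p)>0$ persists when $\mathcal W$ is replaced by $\mathcal W+G$. By the minimum modulus principle, $\delta>0$ implies a zero inside the corresponding disc. It also implies that the function does not vanish on the boundary of that disc. ∎

We may realize all the experiments on one probability space by setting

$$\Delta(v_1+\dots+v_i)=\ell_0^d\,W(t_i/\ell_0),$$

which gives the correct law for each $\Delta$. Fix a path that satisfies Lemma 12 and $|W(t)|\le C(1+t)$, where the constant may depend on the path.

Consider any sequence of allowed values $(\Delta,\beta,\gamma)$ with $\Delta\to0$ and $h\to0$, along which $\mathcal A$ holds. Put $\ell=\max(h,\ell_0)$, and pass to a subsequence on which $h/\ell\to\rho$ and $\ell_0/\ell\to\vartheta$.

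We apply Lemma 11 with $d=r+k$, $x=\hat q$ and $Z(t)=\Delta\sum_{t_i\le t}y_i$. The bound $h\ge\ell^C$ holds because $h\ge c\Delta^{1/(2m)}$. Condition (i) is (11), and (ii) follows from (12)–(14). Since $q(t)=bt^{d-1}/(d-1)!+O(t^d)$, condition (iii) holds with

$$\mathcal Z(t)=b\,t^d/d!+\vartheta^dW(t/\vartheta),\qquad Y(z)=b\,z^{-d}+\vartheta^d\mathcal W(\vartheta z),$$

where the random terms are absent if $\vartheta=0$. Note that $\ell^{-r}\hat F(z/\ell)=z^k\tilde X(z)$.

If $\vartheta=0$, then $\ell=h$ eventually, and the limit of $\tilde X$ is $bP_{k,r}/(z^dB_m)$. By Proposition 4, it has a zero in $\operatorname{Re}z>0$ unless $(k,r)=(1,5)$.

If $\vartheta>0$, then for every $\rho\in[0,1]$ the limit $X$ satisfies

$$B_m(\rho z)B_m(-\rho z)X(z)=\vartheta^d\mathcal W(\vartheta z)+b\,z^{-d}+\text{a polynomial}.$$

By Lemma 12, $X$ is not identically zero and has infinitely many zeros tending to $j/\vartheta$.

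In both cases, Hurwitz's theorem turns each zero $\zeta$ of the limit into a zero $(\zeta+o(1))/\ell$ of $\hat F$. These zeros tend to infinity. They are therefore distinct from the $N(F)$ zeros that, by (15), converge to the unstable zeros of $F$. When $\vartheta>0$, the number of them with $1/2\le\ell_0|s|\le2$ tends to infinity.

Every sequence has a subsequence of one of these two types. Only the first type occurs if $h/\ell_0\to\infty$, and only the second if $h/\ell_0$ is bounded. This proves the three conclusions along every such sequence, for almost every path.

For an admissible rule, every sequence of experiments has a subsequence along which, almost surely, $h\to0$ and $\mathcal A$ eventually holds. In case (b) we may also require $h/\ell_0\to\infty$ almost surely. This gives (b) and (c). For (a), apply the pathwise conclusion on $\{h\le L\ell_0\}$ and then let $L\to\infty$.

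Finally, $r\ge3$ implies $2d-1\ge2m+1$. Thus $h=O_P(\ell_0)$ for the marginal likelihood rule, by Proposition 2, and for constant hyperparameters, by (5). ∎

### Proof of Proposition 9

In this proof $Ag=g''+\beta g'$, and $\langle\cdot,\cdot\rangle_\beta$ acts directly on impulse responses. Let $\mathcal Q$ be the bilinear form with

$$\mathcal Q(g,g)=\frac1{2\pi}\int|G(j\omega)|^2\Psi\,d\omega+h^{2m}|g|_\beta^2.$$

The error $e=f_h-f$ satisfies $\mathcal Q(e,g)=-h^{2m}\langle f,g\rangle_\beta$ for all $g\in\mathcal G_\beta$.

*Step 1: convergence.* Taking $g=e$ shows that $|e|_\beta^2\le-\langle f,e\rangle_\beta$ and that $e\to0$ in $H^{-k}(\mathbf R)$. Here functions are extended by zero to negative times. As in the proof of Proposition 6, it follows that $|e|_\beta\to0$. The component of $e$ in $\mathcal H_K$ thus tends to zero, and hence so does the coefficient of $e^{-\beta t}$. Therefore $e$ and $e'$ tend to zero in $L^1$, and

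$$\sup_{\operatorname{Re}s\ge0}(1+|s|)\,|F_h(s)-F(s)|\to0.$$

Rouché's theorem proves (a).

*Step 2: the limit problem.* Put $\varphi=e^{3\beta t}Af$. It decays exponentially together with its derivatives. Integration by parts gives

$$\mathcal Q(e,g)=h^{2m}\Big(\varphi(0)g'(0)-\big(\varphi'(0)-\beta\varphi(0)\big)g(0)-\int_0^\infty(\varphi''-\beta\varphi')g\,dt\Big).$$

We have $\varphi(0)=b(\beta+S)$ for $r=2$ and $\varphi(0)=b$ for $r=3$. For $r=4$, $\varphi(0)=0$ and $\varphi'(0)=b$.

For $r\in\{2,3\}$, set $\tilde e(t)=h^{-2}e(ht)$ and $\mathcal Lg=\varphi(0)g'(0)$. For $r=4$, set $\tilde e(t)=h^{-3}e(ht)$ and $\mathcal Lg=-b\,g(0)$. After rescaling,

$$\tilde{\mathcal Q}(\tilde e,g)=\mathcal Lg+O(\sqrt h\,\|g\|_{H^2}),$$

where

$$\tilde{\mathcal Q}(g,g)=\frac1{2\pi}\int|G(j\omega)|^2\Psi_h\,d\omega+\int_0^\infty e^{3\beta ht}(g''+\beta hg')^2dt.$$

The weight $\Psi_h(\omega)=h^{-2k}\Psi(\omega/h)$ is comparable to $(h^2+\omega^2)^{-k}$ and tends to $\omega^{-2k}$.

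Comparing $g$ with a one-sided mollification gives the interpolation inequality

$$\|g\|_{H^2(0,\infty)}\le C\big(\|g\|_{H^{-k}(\mathbf R)}+\|g''\|_{L^2(0,\infty)}\big).$$

Hence $\tilde{\mathcal Q}(g,g)\ge c\|g\|_{H^2}^2$ for small $h$. It follows that $\tilde{\mathcal Q}(\tilde e,\tilde e)$ and $\|\tilde e\|_{H^2}$ are bounded.

Let $e_0$ be a weak limit point of $\tilde e$ in $H^2$, and denote Fourier transforms by capital letters. Along the corresponding subsequence, $\sqrt{\Psi_h}\,\tilde E$ converges weakly in $L^2$ to $|\omega|^{-k}E_0$. Thus $e_0=x^{(k)}$ for some $x\in L^2(\mathbf R)$. On the negative axis $x$ is a square-integrable polynomial, so it vanishes there. Consequently,

$$x\in\mathcal V\doteq\{\chi\in H^m(0,\infty):\ \chi^{(i)}(0)=0\text{ for }i<k\}.$$

Test with $g=\chi^{(k)}$, where $\chi\in\mathcal V$ has bounded support. Then $\sqrt{\Psi_h}\,G$ converges strongly, by dominated convergence. In the limit,

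$$\int_0^\infty\big(x\chi+x^{(m)}\chi^{(m)}\big)dt=\mathcal L\chi^{(k)}. \tag{21}$$

By density, this holds for all $\chi\in\mathcal V$ and determines $x$. So $\tilde e(0)\to x^{(k)}(0)$.

*Step 3: the sign at the origin.* For $r=4$, we have $x\ne0$, and taking $\chi=x$ in (21) gives $b\,x^{(k)}(0)<0$.

For $r\in\{2,3\}$, (21) gives $x+(-1)^mx^{(2m)}=0$, with $x^{(m)}(0)=-\varphi(0)$ and $x^{(m+1)}(0)=0$. Since $x\in L^2$, it satisfies $B_m(d/dt)x=0$. Write

$$B_m(z)=z^m+b_1z^{m-1}+b_2z^{m-2}+b_3z^{m-3}+\cdots,$$

with $b_0=1$, and with $b_3=0$ if $m=2$. Evaluating the last differential equation and its derivative at zero gives

$$b_1x^{(k+1)}(0)+b_2x^{(k)}(0)=\varphi(0),\qquad b_2x^{(k+1)}(0)+b_3x^{(k)}(0)=b_1\varphi(0).$$

With $\alpha=\pi/(2m)$, the Butterworth coefficients satisfy $b_i/b_{i-1}=\cos((i-1)\alpha)/\sin(i\alpha)$ [18]. Hence

$$x^{(k)}(0)=\frac{b_2-b_1^2}{b_2^2-b_1b_3}\,\varphi(0)=-2\sin\alpha\,\sin3\alpha\;\varphi(0).$$

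This proves the formula for $r=3$.

*Step 4: the zeros.* For $r=2$ and $\beta+S\ne0$, the number $a=f_h(0)/b$ tends to zero and has sign opposite to that of $\beta+S$. Identity (19) holds with $\sup_{\operatorname{Re}s\ge0}|I(s)|\le C|e|_\beta\to0$. The counting step in the proof of Proposition 6 gives (b).

For $r\in\{3,4\}$, fix any real $s_0$ large enough that $bF(s_0)>0$. For small $h$ we have $bF_h(s_0)>0$, whereas $b\,sF_h(s)\to b\,f_h(0)<0$ as $s\to+\infty$. So $F_h$ has a real zero beyond $s_0$. Since $s_0$ is arbitrarily large, (c) follows. ∎
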